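# The Price of Logarithmic-Time Verification of Layered Quantum Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan, Jiang and Yu recover every layer of an interruptible $n$-qubit, $d$-layer circuit over a finite gate set in time $O(d^2t\log(nd))$, where $t$ is the time per layer. Their verifier adapts over $d$ rounds and uses trusted circuits as large as the device. We show that the logarithmic dependence on $n$ requires both resources. Our lower bounds concern Clifford+$T$ devices with $\mathrm{polylog}\,n\le d\le\mathrm{poly}\,n$, and verifiers that run the device a constant number of times per experiment and keep only classical data between experiments. Every such verifier needs time $\Omega(d^2t\log n)$. With at most $\gamma nd$ trusted gates per experiment, it needs time $d^2t\,n^{1-O(\gamma)}/\mathrm{polylog}\,n$. For $\gamma\le1/\mathrm{polylog}\,n$ the bound becomes $\Omega(d^2t\,n\log n)$. With one run per experiment and at most $d/\mathrm{polylog}\,n$ rounds, it needs time $d^2t\,n/\mathrm{polylog}\,n$, however large its trusted circuits are. A one-round verifier with logarithmic-depth trusted circuits attains $O(d^2t\,n\log n)$. All bounds are unconditional and treat classical computation as free.

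## I. Introduction

A quantum processor is tested with the help of other hardware, which prepares its inputs and measures its outputs. That hardware has to be trusted, so a test is most useful when it is much simpler than the processor.

Li, Yan, Jiang and Yu [1] showed that access to the layers of a device makes testing very fast. In their model the device applies layers $U_1,\dots,U_d$ and can be stopped after any of them. Having learned the first $k-1$ layers, the verifier applies their inverse and then runs the first $k$ layers. Only $U_k$ survives, and overlapping tomography identifies all its gates in parallel from $O(\log(nd))$ samples.

The inverse has up to $\Theta(nd)$ gates and is assumed to work correctly. The verifier therefore already owns a reliable quantum computer as large as the one under test. It also reprograms that computer $d$ times. This raises a question:

*Can a verifier that is much smaller than the device, or much less adaptive, keep the logarithmic dependence on $n$?*

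There are reasons to hope so. Logarithmic-depth measurements can estimate the fidelity with an arbitrarily complex pure state [2]. Classical computation is free in this model, so one could try to undo the known layers in software.

We show that this approach reconstructs the device at the cost of a factor $n$, and that the loss cannot be avoided. The obstacle is a circuit that we call a *lock*. Behind a lock, an experiment yields $O(1)$ bits of information instead of $\Theta(n)$, unless it is tailored to that lock. Tailoring requires a trusted circuit about as large as the lock, and it requires knowing the lock in advance.

### Key Contribution

The following statements hold for $\mathrm{polylog}\,n\le d\le\mathrm{poly}\,n$, with a constant number of runs per experiment and classical memory between experiments. The task is to recover every layer.

- **The trusted circuits of [1] are optimal up to a constant factor.** For fixed $\varepsilon>0$, a verifier with time at most $d^2t\,n^{1-\varepsilon}$ must perform $\Omega(d\log n)$ experiments with $\Omega(\varepsilon nd)$ trusted gates each. The running time of [1] is also optimal (Theorem 1).
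- **The adaptivity of [1] is optimal up to a polylogarithmic factor.** With one run per experiment, time $d^2t\,n^{1-\varepsilon}$ requires $d/\mathrm{polylog}\,n$ rounds (Theorem 2).
- **Small verifiers lose a factor $\Theta(n)$.** For gate budgets between a large constant times $n\log n$ and $nd/\mathrm{polylog}\,n$ per experiment, the optimal time is $\Theta(d^2t\,n\log n)$ (Theorems 1 and 3).

## II. Circuit Locking

Logarithms are binary, and $\lambda=\log n$.

### A. Devices and verifiers

*Devices.* Fix a finite set $G$ of one- and two-qubit gates containing $I,H,T$ and CNOT. As in [1], a layer is a tensor product of gates from $G$, with no restriction on which qubits are paired. A *run* applies $V_k=U_k\cdots U_1$ for a chosen $k\le d$ and takes time $kt$.

*Experiments.* An experiment starts with any number of qubits in $|0\rangle$. It applies *trusted gates*, which are arbitrary two-qubit unitaries on arbitrary pairs, interleaved with at most $q$ runs. Each run may act on any $n$ of the qubits. At the end, all qubits are measured in the computational basis.

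*Verifiers.* A verifier is a randomized classical computer of unlimited power that chooses experiments using earlier outcomes. It *reconstructs* the device if, for every device, it outputs $U_1,\dots,U_d$ up to phases with probability at least $2/3$. Its *time* is the total time of its runs. It uses $r$ *rounds* if its experiments form $r$ batches, each chosen before any outcome of that batch is seen. Resource bounds are worst-case, and a verifier halts rather than exceed them.

The algorithm of [1] has $q=1$ and $r=d$. It performs $O(d\log(nd))$ experiments with $O(nd)$ trusted gates each. Throughout, $q$ is a constant, and implied constants may depend on it.

### B. Information in a single experiment

Let $W$ act on $m$ qubits and put $N=2^m$. A *test* of $W$ is a circuit made of arbitrary fixed unitaries and $s\le q$ uses of $W$, applied to a fixed pure state and followed by a complete measurement. The probability of outcome $y$ has the form
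$$p_W(y)=|\langle a_y,W^{\otimes s}\rangle|^2,$$
where $a_y$ is a fixed tensor with $N^{2s}$ entries and the inner product is Hilbert–Schmidt.

Replace each use of $W$ by the completely depolarizing channel, whose Kraus operators are $|i\rangle\langle j|/\sqrt N$. The outcome distribution becomes $\bar p(y)=\|a_y\|^2/N^s$. Omitting outcomes with $a_y=0$, define
$$\ell_y=\frac{p_W(y)}{\bar p(y)},\qquad F(W)=\sum_y\bar p(y)\,\ell_y^2 .$$
One may think of $\log F$ as a bound on the number of bits that the test reveals. Cauchy–Schwarz gives $\ell_y\le N^{2s}$, so
$$F(W)\le 4^{qm}. \tag{1}$$

### C. Information in many experiments

Consider a random device and a deterministic verifier. Suppose that some experiments are *marked*, by a rule that may depend on the device and on earlier outcomes. Each marked experiment is regarded as a test and is assigned a threshold $b\ge1$. Let $P$ be the true joint law of the device and the outcomes. Let $Q$ be the law when the outcomes of marked experiments are drawn from $\bar p$ instead.

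**Lemma 1 (Change of measure).** *Suppose that the product of the thresholds is at most $\Lambda$ in every execution. Let $A$ be an event on which every marked experiment has $F\le b$. Then $P(A)^2\le\Lambda\,Q(A)$.*

*Proof.* Let $Z$ be the product of $\ell_y\mathbf 1[F\le b]$ over the marked experiments, so that $P(A)=\mathbb E_Q[Z\mathbf 1_A]$. Under $Q$, each factor $\ell_y^2\mathbf 1[F\le b]/b$ has expectation at most one, conditioned on the device and the past. Hence $\mathbb E_QZ^2\le\Lambda$. Apply Cauchy–Schwarz. ∎

### D. Locks without ancillary qubits

We need random circuits for which $F$ is bounded except with extremely small probability. They cannot use clean ancillas, because the verifier chooses the state of every input qubit.

**Lemma 2 (Locks).** *There are constants $C_0,c_0\ge2$, depending only on $q$, with the following property. Let $n$ be large and let $\kappa\le n^{O(1)}$ be a positive even integer. There is a random $n$-qubit circuit over $G$ that equals $W\otimes I$, with $W$ acting on the first $m$ qubits, such that every fixed test satisfies*
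$$\Pr[F(W)>C_0]\le2^{-m\kappa/3}.$$
*Its depth is*

*(a) $O\!\left(\dfrac{m\kappa}{n\log(n/m)}+\lambda^{c_0}\right)$ if $\sqrt n\le m\le n/\lambda^{c_0}$;*

*(b) $O(\kappa\lambda^{c_0})$ if $m=n$.*

We call this circuit a *lock of strength $\kappa$*. The proof is in the Appendix.

Part (a) is what yields a constant-factor bound on trusted gates. For $m=n^{1-\varepsilon}$, each layer of a deep lock contributes $\Omega(\varepsilon n\log n)$ to the exponent. Describing $n$ trusted gates to sufficient precision takes only $O(n\log n)$ bits.

## III. Verification Bounds

Fix $q$ and $\alpha>0$. There are constants $c,C>0$, depending only on $q$ and $\alpha$, such that Theorems 1 and 2 hold for all large $n$ and all $\log^Cn\le d\le n^\alpha$.

**Theorem 1 (Trusted gates).** *Consider a verifier that reconstructs the device with at most $q$ runs per experiment.*

*(i) Its time is $\Omega(d^2t\log n)$.*

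*(ii) Let $0<\gamma\le1$. If at most $cd\log n$ of its experiments use more than $\gamma nd$ trusted gates, then its time is at least $d^2t\,n^{1-C\gamma}/\log^Cn$.*

*(iii) If, in addition, $\gamma\le1/\log^Cn$, then its time is $\Omega(d^2t\,n\log n)$.*

Taking $\gamma=\varepsilon/(2C)$ in (ii) gives the first claim of the Introduction. If the verifier has $O(n)$ qubits, its large trusted circuits must then have depth $\Omega(\varepsilon d)$.

**Theorem 2 (Rounds).** *A verifier that reconstructs the device with one run per experiment and at most $d/\log^Cn$ rounds needs time at least $d^2t\,n/\log^Cn$. Its number of trusted gates is unrestricted.*

**Theorem 3 (A small verifier with one round).** *For all $n\ge2$, $d\ge1$ and $0<\delta<1$, the device can be reconstructed with probability $1-\delta$ in one round and in time*
$$O\big(d^2t\,(n\log n+\log(d/\delta))\big).$$
*Each experiment uses one run, $2n$ qubits and trusted circuits of depth $O(\log n)$. The constants depend on $G$, and the classical post-processing may take exponential time.*

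### A. Proof of Theorem 1

Call a run *long* if it stops after layer $\lfloor d/2\rfloor$, and call an experiment long if it contains a long run. A long experiment takes time at least $dt/2$. It therefore suffices to bound from below the largest possible number $J$ of long experiments. We may assume $J\le nd\log n$. Call an experiment *light* if it has at most $\gamma nd$ trusted gates.

*The hard devices.* We choose $m\ge\sqrt n$ and $\kappa$ at the end. The first $\lfloor d/2\rfloor$ layers contain $q$ independent locks $W_1,\dots,W_q$ of strength $\kappa$ on the first $m$ qubits. They are padded with identity layers to occupy fixed intervals. The remaining layers are
$$S_1,S_1,S_2,S_2,\dots,S_{\lfloor d/4\rfloor},S_{\lfloor d/4\rfloor},$$
followed by identities.

Each secret layer $S_i$ consists of CNOTs from the first $\lfloor m/2\rfloor$ qubits to the next $\lfloor m/2\rfloor$, along an arbitrary bijection. Since $S_i^2=I$, a run leaves at most one secret layer uncancelled. For fixed locks there are $M=(\lfloor m/2\rfloor!)^{\lfloor d/4\rfloor}$ devices, and
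$$\log M\ge\tfrac1{20}\,md\log n. \tag{2}$$

*Long experiments are tests.* In a long experiment, at most $q-1$ runs stop within the first $\lfloor d/2\rfloor$ layers. So there is a first lock $W_i$ in whose interval no run stops. Every run executes all of $W_i$ or none of it, and we regard the experiment as a test of $W_i$.

The distribution $\bar p$ of this test does not depend on the secret layers. Indeed, depolarization leaves the $m$ qubits maximally mixed and uncorrelated with everything else. The rest of a long run is a unitary on these qubits alone.

*One choice of locks defeats all light experiments.* Round every trusted gate of a light long experiment to a fixed $(nd)^{-4}$-net of $U(4)$ in operator norm. The net has $n^{O(1)}$ elements. Rounding changes the law of all outcomes by $O(J\cdot nd\cdot(nd)^{-4})=o(1)$ in total variation, so the verifier still succeeds with probability at least $1/2$.

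After untouched qubits are deleted, a light experiment has at most $2\gamma nd+qn$ qubits. Apart from the locks, its test is specified by:

- the rounded gates and the qubits they act on;
- the position, input qubits and stopping layer of each run;
- the uncancelled secret layer, if any, of each long run.

There are at most $2^{C_1(\gamma d+1)n\log n}$ specifications, where $C_1=C_1(q,\alpha)$. For each one, condition on the locks other than the tested one and apply Lemma 2. Suppose that
$$m\kappa/3>C_1(\gamma d+1)\,n\log n. \tag{3}$$
By the union bound, we can then fix the locks so that every rounded light long experiment has $F\le C_0$ on each of the $M$ devices. These locks may be disclosed to the verifier.

*Counting information.* Choose one of the $M$ devices uniformly, and fix the verifier's coins so that its average success probability is at least $1/2$. Mark all long experiments. Give the light ones the threshold $C_0$, and the others the threshold $4^{qm}$ from (1). Under $Q$, the output is independent of the device. Lemma 1, applied to the event of success, gives
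$$\frac14\le\frac{C_0^J\;4^{qm\cdot cd\log n}}{M}.$$
With $c=1/(80q)$, inequality (2) yields
$$J=\Omega(md\log n). \tag{4}$$

*Part (i).* Take $m=n$ and replace every lock by the identity. Give every long experiment the threshold $4^{qn}$, so that (3) is not needed. Lemma 1 gives $1/4\le4^{qnJ}/M$, and hence $J=\Omega(d\log n)$.

*Part (ii).* Let $d\ge\lambda^{c_0+1}$. For every $m$ in the range of Lemma 2(a), the $q$ locks fit into $\lfloor d/2\rfloor$ layers with
$$m\kappa\ge c'\,nd\log(n/m),$$
where $c'=c'(q,\alpha)>0$. Put $C_2=3C_1/c'$ and $m=\lfloor n^{1-C_2\gamma}/\lambda^{c_0}\rfloor$.

If $\gamma\le1/(3C_2)$, then $m$ is in that range and $\log(n/m)\ge C_2\gamma\log n+1$. Hence
$$m\kappa/3\ge C_1\gamma nd\log n+c'nd/3,$$
which implies (3) for large $n$. Now (4) proves the claim. If $\gamma>1/(3C_2)$, the claim follows from (i) once $C\ge3C_2$.

*Part (iii).* Take $m=n$. By Lemma 2(b), the locks fit with $\kappa\ge d/\lambda^{c_0+1}$. Condition (3) holds for large $n$ when $\gamma\le\lambda^{-c_0-3}$ and $d\ge\lambda^{c_0+3}$. Then (4) gives $J=\Omega(nd\log n)$. ∎

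### B. Proof of Theorem 2

Here the verifier can invert any lock that it knows, so we hide each lock behind the preceding ones. We arrange their strengths so that every stretch of the device contains a lock whose strength is proportional to the number of blocks in that stretch.

*The hard devices.* Let $B=\lfloor d/\lambda^{c_0+2}\rfloor$. The device consists of identity layers followed by $B$ independent blocks of fixed lengths. Block $j$ has two parts:

- one layer that applies $I$ or $H$ to each qubit, uniformly and independently;
- a lock on all $n$ qubits, whose strength $\kappa_j$ is twice the largest power of two dividing $j$.

Since $\sum_j\kappa_j=O(B\log B)$, the blocks occupy at most $d/2$ layers. A run that stops in a block therefore takes time at least $dt/2$. Let $J\ge1$ bound the number of such runs. For large $C$, the number of rounds satisfies $r\le B/2$. We prove that $J=\Omega(nB)$, which suffices. We may assume that $J\le nB$ and that the verifier is deterministic.

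*Revealing experiments.* Regard an experiment that stops in a block as a test of the whole prefix $V_k$, and call it *revealing* if $F>C_0$. Its distribution $\bar p$ does not depend on the device. Regarding it instead as a test of any completely executed lock gives the same $\bar p$ and the same $F$, because that lock acts on all $n$ qubits.

Fix an experiment that stops in block $j$, and fix blocks $1,\dots,j'$ for some $0\le j'<j$. Over the remaining blocks,
$$\Pr[\text{the experiment is revealing}]\le2^{-n(j-j'-1)/3}. \tag{5}$$
To see this, let $g=j-j'-1$; the case $g=0$ is trivial. The $g$ integers strictly between $j'$ and $j$ include a multiple $i$ of $2^{\lfloor\log g\rfloor}$, so $\kappa_i>g$. Condition on everything except the lock in block $i$, and apply Lemma 2.

*The front.* Put $j_0=0$. Let $j_i$ be the maximum of $j_{i-1}$ and the indices of the blocks in which revealing experiments of round $i$ stop. The nondecreasing sequence $(j_1,\dots,j_r)$ has at most $\binom{B+r}{r}\le4^B$ possible values.

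Fix one value, and let $A$ be the event that it occurs and the verifier succeeds. In round $i$, mark the experiments that stop in blocks after $j_i$, with threshold $C_0$. On $A$, no marked experiment is revealing. Lemma 1 gives $P(A)^2\le C_0^J\,Q(A)$.

Under $Q$, the outcomes of the first $i$ rounds depend on the device only through blocks $1,\dots,j_i$. Conditioned on these outcomes and blocks, the later blocks keep their original distribution. We can therefore expose the blocks round by round.

If $j_i>j_{i-1}$, then $A$ requires round $i$ to contain a revealing experiment that stops in block $j_i$. This requirement is determined by the earlier outcomes and blocks $1,\dots,j_i$. By (5), its probability given the earlier outcomes and blocks $1,\dots,j_{i-1}$ is at most
$$J\,2^{-n(j_i-j_{i-1}-1)/3}.$$
If $j_i=j_{i-1}$, we impose no requirement, and this expression is at least one. After the last round, the verifier must still guess the first layer of each of the $B-j_r$ unexposed blocks. It succeeds with probability at most $2^{-n(B-j_r)}$. Multiplying,
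$$Q(A)\le J^r\,2^{-n(B-r)/3}\le J^r\,2^{-nB/6}.$$

Summing $P(A)$ over the possible sequences gives
$$\tfrac23\le4^B\big(C_0^J\,J^r\,2^{-nB/6}\big)^{1/2}.$$
Hence $J\log C_0\ge nB/6-O(B\log n)$, and $J=\Omega(nB)$. ∎

### C. Proof of Theorem 3

We apply classical shadows [3] to the Choi states of the prefixes.

*Layers are separated.* There is $\Delta=\Delta(G)>0$ such that any two layers $U,U'$ that are not proportional satisfy
$$|\mathrm{Tr}\,U^\dagger U'|^2/4^n\le1-\Delta.$$
Indeed, $U\sigma U^\dagger\ne U'\sigma U'^\dagger$ for some single-qubit Pauli operator $\sigma$. Up to relabelling qubits, this pair of operators comes from a finite list determined by $G$. Their normalized Hilbert–Schmidt distance is therefore at least a positive constant. That distance is at most twice the distance between $U$ and any phase multiple of $U'$, which proves the claim.

*The experiments.* By [2, Corollary 1], for constant $\eta>0$ there is an ensemble of depth-$O(\log n)$ circuits on $2n$ qubits that forms a 3-design with relative error $\eta$. This means that its threefold twirl lies between $1-\eta$ and $1+\eta$ times the Haar twirl in the completely positive order. Take $\eta=\Delta/16$.

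For each $k$, prepare $n$ Bell pairs and run $V_k$ on one half, producing the Choi state $\psi_k$. Apply a random $R$ from the ensemble and measure, obtaining $y$. For any state $\phi$, put $X_\phi=(4^n+1)|\langle y|R|\phi\rangle|^2$. For Haar-random $R$,
$$\mathbb EX_\phi=1+|\langle\phi|\psi_k\rangle|^2,\qquad\mathbb EX_\phi^2\le6.$$
Both moments are expectations of positive operators in twirled states. The design therefore changes them by factors within $1\pm\eta$.

*Post-processing.* There are $2^{O(n\log n)}$ possible layers $U$. Take $O(n\log n+\log(d/\delta))$ samples for each $k$, and use the median of means. With probability $1-\delta$, for all $k$ and $U$, the fidelity of $\psi_k$ with the Choi state of $UV_{k-1}$ is estimated with error below $\Delta/2$. This fidelity is one when $U$ is proportional to $U_k$, and at most $1-\Delta$ otherwise. Choosing the maximizer for $k=1,\dots,d$ in turn recovers every layer. ∎

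## IV. Discussions & Related Work

The algorithm of [1] has optimal time in our model. Among verifiers that are polynomially faster in $n$ than Theorem 3, its total number of trusted gates is optimal up to a constant. Among such verifiers with one run per experiment, its number of rounds is optimal up to a polylogarithmic factor.

Reference [1] gives only upper bounds, and we know of no earlier lower bounds on trusted gates or rounds in its model. Without interruptions, Zhao et al. [4] show that a circuit with $g$ gates can be learned to constant average-case error with $\widetilde\Theta(g)$ queries. Theorem 3 is a layerwise form of their hypothesis selection by shadows. Exponential benefits of adaptivity [5] and of control depth [6] are known for other learning problems.

Our terminology comes from information locking [7], [8], where a short hidden key makes a long message inaccessible. In Theorem 1 the lock is public, and the obstacle is the size of the trusted circuits. Combining high moments of random unitaries with a union bound over small circuits is the method of [9], [10]; see also [11], and [12] for a cryptographic use of such counting. The bounds in [9], [10] concern the bias of a small circuit that must itself compute the answer. Our verifiers process every outcome with unlimited classical power and can distinguish a known lock from a depolarizing channel. We therefore bound how much they learn from each experiment. Comparison with a depolarizing channel is standard for learners without quantum memory [13].

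The locks are assembled from known ideas. Alternating random diagonal unitaries in complementary bases is analysed in [14], and phases of bounded independence are used for designs in [15]. Ancilla-free designs of nearly optimal depth appear in [16], and Lemma 2(b) is a statement of that kind. Theorem 1(ii) cannot afford a logarithmic loss in depth, which is why we prove Lemma 2(a).

The lower bounds have definite limits. They concern recovering all layers, rather than only their product or a pass/fail verdict, and the hard devices use all-to-all connectivity. They do not cover quantum memory spanning an unbounded number of runs. Theorem 1 does not allow free classical feed-forward inside an experiment. It remains open whether the exponent $1-C\gamma$ can be replaced by $1$ for small constant $\gamma$, and whether time $O(d^2t\log n)$ requires $\Omega(d)$ rounds.

## V. Appendix

### A. Random phases with borrowed qubits

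**Lemma 3.** *There is an absolute constant $c_1$ with the following property. Let $n$ be large, $\sqrt n\le m\le n/\lambda^{c_1}$ and $K\le n^{O(1)}$. There is a random function $f:\{0,1\}^m\to\{0,1\}$ whose values at any $K$ distinct points are independent and uniform, such that $\sum_x(-1)^{f(x)}|x\rangle\langle x|\otimes I$ always has an exact $n$-qubit circuit over $G$ of depth*
$$O\!\left(\frac{mK}{n\log(n/m)}+\lambda^{c_1}\right).$$

We use two published results. Below, $\circ$ denotes the bitwise product.

- Multiplication in $\mathbb F_{2^b}$ can be written as $xx'=E_3(E_1x\circ E_2x')$, where the $E_i$ are $\mathbb F_2$-linear and the bitwise product has length $O(b)$ [17].
- Any CNOT circuit on $a$ qubits can be implemented with $w$ clean ancillas in depth $O\big(\log a+a^2/((a+w)\log(a+w))\big)$ [18, Theorem 1].

*Proof.* NOT, CZ and Toffoli have exact constant-size circuits over $G$, so we use them freely. A *borrowed* bit has an arbitrary initial value and is restored at the end. To *add* $g(x)$ means to perform $y\leftarrow y+g(x)$ using borrowed bits. Steps 1 and 3 use the register technique of Ben-Or and Cleve [19].

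*Step 1: linear and bilinear maps.* Suppose that a CNOT circuit $R$, on input $(x,0)$, leaves $Ex$ on certain output wires. Borrow a register $(u,u')$ of the same width, and perform the following sequence twice: apply $R$, add its output wires to $y$, apply $R^{-1}$, and add $g(x)$ to $u$. By linearity this adds $Eg(x)$ to $y$ and restores the register.

For a bilinear map $\beta$ over $\mathbb F_2$,
$$\beta(u,v)+\beta(u+g,v)+\beta(u+g,v+g')+\beta(u,v+g')=\beta(g,g'). \tag{6}$$
Thus four applications of $\beta$ to borrowed registers $u,v$, and two additions each of $g$ and $g'$, add $\beta(g,g')$. The same identity applies to a phase $(-1)^\beta$.

*Step 2: field multiplication.* Choose $m'=2\cdot3^l$ in $[m,3m)$. The trinomial $z^{m'}+z^{m'/2}+1$ is irreducible over $\mathbb F_2$ [20]. Let $\mathbb F$ be the field it defines, and embed $\{0,1\}^m$ linearly in $\mathbb F$.

Call a linear map *fast* if it has an XOR circuit of size $m\lambda^{O(1)}$ and depth $\lambda^{O(1)}$. Using copying trees, such a map has a CNOT circuit with clean ancillas and bounds of the same form, so Step 1 applies to it. Reduction modulo the trinomial and squaring are fast.

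We claim that multiplication in $\mathbb F$ has the form
$$xx'=E_3(E_1x\circ E_2x'), \tag{7}$$
with fast maps $E_i$ and a bitwise product of length $\mu=O(m)$.

Put $b=\lceil\log m'\rceil$ and write $x=\sum_ix_i(z)z^{bi}$ with $\deg x_i<b$. Regard $\sum_ix_iY^i$ as a polynomial over $\mathbb F_{2^{2b}}$, represented by binary polynomials of degree below $2b$. When two such polynomials in $Y$ are multiplied, no coefficient needs reduction. Substituting $Y=z^b$ in their product and reducing modulo the trinomial therefore gives $xx'$.

Compute that product by evaluation and interpolation on an $\mathbb F_2$-subspace with $\Theta(m/b)$ points. Apply [17] at each point. This uses $O(m)$ bit products in total, and the linear maps at each point cost $O(b^2)$ gates.

Evaluation and interpolation are fast by the additive Fourier transform [21], which we recall. To evaluate a polynomial of degree below $2^{i+1}$ on an affine subspace of dimension $i+1$, split that set into two cosets of an $i$-dimensional linear subspace. The vanishing polynomial $\omega$ of the latter is additive and has degree $2^i$. It has at most $i$ other terms, each of degree at most $2^{i-1}$. Two rounds of substitution for $Y^{2^i}$ therefore put the polynomial in the form $P_0+\omega P_1$, with $\deg P_0,\deg P_1<2^i$. On the two cosets $\omega$ takes distinct constant values $\xi,\xi'$, and we recurse on $P_0+\xi P_1$ and $P_0+\xi'P_1$. Each of the $O(\lambda)$ levels is fast, as is its inverse. This proves (7).

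*Step 3: powers.* The bitwise product is a layer of Toffoli gates. By Step 1 and (7), a product $g(x)g'(x)$ can be added with constantly many additions of $g$ and $g'$, extra depth $\lambda^{O(1)}$, and $m\lambda^{O(1)}$ extra borrowed bits.

For $j\le n^{O(1)}$, the power $x^j$ is a product of $O(\lambda)$ fast linear functions $x^{2^i}$. A balanced product tree has $\log\lambda+O(1)$ levels. So there is an absolute constant $c_2$ such that $E_1x^j$ and $E_2x^j$ can be added in depth $\lambda^{c_2}$ with $m\lambda^{c_2}$ borrowed bits. The bits of $x$ serve only as controls of CNOTs.

*Step 4: the random function.* Put
$$c_1=3c_2+3,\qquad w=n/m,\qquad a=\big\lceil(w\lambda^{c_2+2})^{1/2}\big\rceil.$$
Then $am\lambda^{c_2}=o(n)$. Round $K$ up to a multiple $K'$ of $a^2$, and let
$$f(x)=\mathrm{Tr}_{\mathbb F/\mathbb F_2}\sum_{j<K'}\theta_jx^j,$$
with independent uniform $\theta_j\in\mathbb F$. Polynomial interpolation gives the required independence.

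As in baby-step giant-step evaluation [22], split the sum into batches with monomials $x^{e+i}x^{aj}$, where $0\le i,j<a$ and $e$ is a multiple of $a^2$. By (7), the contribution of one batch is
$$\sum_{\nu=1}^{\mu}g_\nu(x)^{\mathsf T}A_\nu\,g'_\nu(x).$$
Here $A_\nu$ is an $a\times a$ binary matrix determined by the coefficients, $g_\nu(x)=((E_1x^{e+i})_\nu)_{i<a}$, and $g'_\nu(x)=((E_2x^{aj})_\nu)_{j<a}$. We apply this phase using (6), which needs two operations.

The first adds all $g_\nu$, or all $g'_\nu$, to borrowed registers. Run $a$ circuits from Step 3 in parallel, on $o(n)$ borrowed bits. CNOTs with a common control and up to $a$ targets take depth $O(\log a)$: conjugate one CNOT by a binary copying tree on the targets. The total depth is $O(\lambda^{c_2+1})$.

The second applies $(-1)^{u_\nu^{\mathsf T}A_\nu v_\nu}$ for all $\nu$ in parallel. Allot $\Theta(w)$ borrowed bits to each $\nu$, using at most $n/2$ in total. These include a register $y$ of $a=o(w)$ bits. Perform the following twice: apply bitwise CZ between $u_\nu$ and $y$, then add $A_\nu v_\nu$ to $y$. By [18] and Step 1, this has depth $O(\log a+a^2/(w\log w))$.

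Since $a^2/(w\log w)\ge\lambda^{c_2+1}$, a batch has depth $O(a^2/(w\log w))$. There are at most $K/a^2+1$ batches, for a total of $O(K/(w\log w)+\lambda^{c_2+2})$. ∎

### B. Proof of Lemma 2

Fix a test with $s\le q$ uses of $W$. All constants below are uniform over tests.

*Step 1: Haar-random unitaries.* For fixed $k$, the Weingarten formula [23] writes the second-moment matrix of the entries of $W^{\otimes k}$ as a sum of $(k!)^2$ permutation operators with coefficients $O(N^{-k})$. Hence
$$\mathbb E|\langle a,W^{\otimes k}\rangle|^2=O(N^{-k})\|a\|^2.$$
Taking $a=a_y^{\otimes j}$ gives $\mathbb E\ell_y^j=O(1)$ for $j=2,3$. In particular, $\mathbb EF=O(1)$.

Let $\psi$ be the state just before the measurement. Differentiate along a tangent vector of $U(N)$ with unit Hilbert–Schmidt norm. Then $\|\dot\psi\|\le q$, and
$$|\dot F|\le4\sum_y\ell_y|\psi_y||\dot\psi_y|\le4q\Big(\sum_y\bar p(y)\ell_y^3\Big)^{1/2}.$$
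The Poincaré inequality on $U(N)$, a consequence of its logarithmic Sobolev inequality [24], states that $\mathrm{Var}\,F\le O(1/N)\,\mathbb E\|\nabla F\|^2$. Thus
$$\mathbb EF=O(1),\qquad\mathrm{Var}\,F=O(1/N). \tag{8}$$

*Step 2: random signs in three bases.* Let $D$ be a diagonal matrix of $8q$-wise independent uniform signs. Put $R_X=H^{\otimes m}$ and $R_Y=(T^2H)^{\otimes m}$. Let $W$ be a product of $L=24q+2$ factors
$$(R_YD''R_Y^\dagger)(R_XD'R_X^\dagger)\,D,$$
with all $3L$ diagonal matrices independent and identically distributed. We show that (8) still holds.

For $1\le k\le4q$, let $\rho(W)=W^{\otimes k}\otimes\overline W^{\otimes k}$, and let $\Pi$ be its Haar average. The operator $\Pi_Z=\mathbb E\rho(D)$ projects onto the tuples $(x_1,\dots,x_{2k})$ in which every string occurs an even number of times. For a pairing $\pi$ of the $2k$ positions, let $Q^Z_\pi$ project onto the tuples that agree on each pair. Then
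$$\Pi_Z=I-\prod_\pi(I-Q_\pi^Z)=\sum_{\mathcal A\ne\emptyset}(-1)^{|\mathcal A|+1}\prod_{\pi\in\mathcal A}Q^Z_\pi, \tag{9}$$
where $\mathcal A$ ranges over sets of pairings. Conjugating by $\rho(R_X)$ and $\rho(R_Y)$ defines $\Pi_X,Q_\pi^X$ and $\Pi_Y,Q_\pi^Y$.

At each of the $m$ qubits, and for each pair $\{i,j\}\in\pi$, the projector $Q^Z_\pi$ imposes $Z_iZ_j=1$ and $Q_\pi^X$ imposes $X_iX_j=1$. Together these force $Y_iY_j=-1$. The projector $Q^Y_\pi$ imposes $Y_iY_j=-1$ if the pair joins a $W$ position to a $\overline W$ position, and $Y_iY_j=1$ otherwise. So $Q^Y_\pi Q^X_\pi Q^Z_\pi$ vanishes unless every pair is of the first kind. In that case it equals $|\pi\rangle\langle\pi|$, where $|\pi\rangle$ is the corresponding product of maximally entangled states.

If $\pi\ne\pi'$, some position has different partners in the two pairings. Their projectors in different bases then impose anticommuting constraints at each of the $m$ qubits, so their product has norm at most $N^{-1/2}$.

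Now expand $\Pi_Y\Pi_X\Pi_Z$ using (9). There are $O(1)$ terms. Projectors in the same basis commute, so every term contains such an adjacent product unless all three sets equal the same singleton $\{\pi\}$. The $k!$ surviving vectors $|\pi\rangle$ span the range of $\Pi$ by Schur–Weyl duality, and their pairwise overlaps are at most $1/N$. Therefore
$$\|\Pi_Y\Pi_X\Pi_Z-\Pi\|=O(N^{-1/2}).$$
Since $\Pi$ absorbs each of the three projectors on either side,
$$\|\mathbb E\rho(W)-\Pi\|=\|(\Pi_Y\Pi_X\Pi_Z-\Pi)^L\|=O(N^{-12q-1}).$$

The function $F$ is a linear combination of entries of $\rho(W)$ with $k=2s$. Since $\|a_y\|_1^2\le N^{3s}\bar p(y)$, the absolute values of its coefficients sum to at most
$$\sum_y\|a_y\|_1^4/\bar p(y)\le N^{6q}.$$
For $F^2$, with $k=4s$, the sum is at most $N^{12q}$. So $\mathbb EF$ and $\mathbb EF^2$ are within $O(1/N)$ of their Haar values, and (8) holds.

*Step 3: the choice of signs.* Take the diagonal entries to be
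$$D(x)=\prod_{j=1}^h(-1)^{f_j(x|_{I_j})},$$
where, for now, the $f_j$ are independent uniformly random Boolean functions.

In case (a), let $h=1$ and $I_1=\{1,\dots,m\}$.

In case (b), put $e=\lceil\log 8q\rceil$ and divide the $n$ qubits into $\lceil2e\lambda^{c_1}\rceil$ nearly equal parts. Let the $I_j$ be all unions of $e$ parts. Then $h=\lambda^{O(1)}$ and $\sqrt n\le|I_j|\le n/\lambda^{c_1}$.

These signs are $8q$-wise independent. This is clear in case (a). In case (b), take a nonempty set of at most $8q$ strings. Repeatedly choose a part on which the remaining strings disagree, and keep a smallest nonempty class of strings that agree there. After at most $e$ steps, one string remains. It is the only member of the set with its restriction to some $I_j$, so the product of $D(x)$ over the set has mean zero.

*Step 4: the tail bound.* The circuit $W$ involves $3Lh$ independent random functions. As a polynomial in their signs, $F$ has degree at most $4q$ in the signs of each function, and total degree at most $12qLh$. The hypercontractive inequality [25, Theorem 9.21] states that a real polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\|g\|_\kappa\le(\kappa-1)^{k/2}\|g\|_2$ for $\kappa\ge2$. Write $F_0=\mathbb EF$. By (8),
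$$\mathbb E(F-F_0)^\kappa\le\Big(\kappa^{6qLh}\cdot O(N^{-1/2})\Big)^\kappa\le N^{-\kappa/3},$$
because $h\log\kappa=\lambda^{O(1)}=o(m)$.

Every monomial of $(F-F_0)^\kappa$ involves at most $4q\kappa$ values of each function. Its expectation is therefore unchanged when the functions are replaced by independent samples from Lemma 3 with $K=4q\kappa$. Choose $C_0$ to be at least $1+F_0$ for all tests. Markov's inequality gives
$$\Pr[F>C_0]\le2^{-m\kappa/3}.$$

The resulting circuit consists of $3Lh$ circuits from Lemma 3 and $O(1)$ layers of single-qubit gates. This gives the depths in (a) and (b) for a sufficiently large $c_0\ge c_1$. ∎
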